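\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Grid-Independent Convergence of the Functional\\ Sum-Product Algorithm Beyond\\ Walk-Summability and Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional sum-product algorithm (FSPA) passes messages about unknown functions, such as waveforms, and is known to converge at a grid-independent rate for Gaussian, walk-summable models.
We relax both hypotheses.
Each function may carry an arbitrary log-concave factor, hard constraints included, and walk-summability may be replaced by two conditions: the normalized coupling operator $R$ has gain below one, and the squared couplings of each node sum to less than $3/16$.
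The undamped, parallel FSPA then converges geometrically, in total variation and in mean, at a rate that depends on neither the grid nor the number of functions.
For Gaussian models, $3/16$ improves to $15/64$, cannot be raised above $1/4$, and the gain condition is necessary as well as sufficient.
In multi-user detection with dense spreading, where walk-summability fails, the result covers every load below $(\sqrt2-1)^2$, at all signal-to-noise ratios and under peak-amplitude constraints.
\end{abstract}

\section{Introduction}
The sum-product algorithm, or belief propagation (BP)~\cite{KFL}, approximates the marginals of a posterior through local messages.
Ranasinghe and Abreu~\cite{RA} extended it to unknown \emph{functions}, by using each prior as a reference measure, and called the result the functional sum-product algorithm (FSPA).
Their main convergence result~\cite[Thm.~1]{RA} concerns its Gaussian form, functional GaBP.
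If the matrix $\bN$ of the gains of the normalized couplings has spectral radius $\rho(\bN)<1$, i.e., if the model is \emph{walk-summable}, the means converge at every rate $r>\rho(\bN)$, on every grid.

This guarantee has two limitations.
Since $\bN$ keeps only the gain of each coupling, many weak couplings add up in $\rho(\bN)$ even if they cancel, or act on orthogonal modes.
Moreover, all factors must be Gaussian, which excludes, e.g., amplitude constraints.
Is there a grid-independent guarantee that accounts for cancellations and survives non-Gaussian factors?
We prove that there is, with a threshold that is exact in the Gaussian case.

The classical conditions for loopy BP add up interaction strengths in absolute value, as in diagonal dominance and walk-summability~\cite{WF,MJW}, their block forms~\cite{Mal,Kamper}, scaled diagonal dominance for convex min-sum~\cite{MVR}, and contraction conditions for non-Gaussian models~\cite{TJ,MK}.
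Exact conditions for GaBP exist~\cite{SuWu,Du,Marelli}, but involve a message-level matrix built from the limiting precisions, and thus have to be rechecked on each grid.
The local stability theory of~\cite{WatFuk} likewise starts from a fixed point, while the recent cone condition of~\cite{Wat} weakens block walk-summability in a study of the Gaussian covariance equations.
Outside BP, optimal transport has yielded rates for mean-field inference~\cite{AL,LZ} and Sinkhorn's algorithm~\cite{CCGT}.
From these works we borrow, respectively, the use of displacement convexity, and the pairing of curvature bounds with Talagrand's inequality.

Our approach is to separate the \emph{global} effect of the couplings, which acts on the means, from their \emph{local} effect, which acts on the shapes of the beliefs.
The contributions are a convergence theorem for log-concave functional factor graphs (Section~\ref{sec:lc}), and a necessary and sufficient condition for functional GaBP (Section~\ref{sec:g}), both applied to densely spread waveforms (Section~\ref{sec:ex}).

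\noindent\emph{Notation:} Kernels are identified with operators on $L^2(\T)$, $\T$ compact; $\delta$ is the identity, also in finite dimensions; $\|\cdot\|$ is the norm of a vector and the gain, i.e., operator norm, of a kernel; $\|\cdot\|_{\rm HS}^2$ is the energy of a kernel; $m(p)$ is the mean of a law $p$; $\KL$, $W_2$ and $\|\cdot\|_{\rm TV}$ are relative entropy, quadratic Wasserstein distance and total variation; and $\sum_{ij}$ runs over all ordered pairs $i\ne j$.

\section{Functional Factor Graphs and the FSPA}\label{sec:model}
As in~\cite{RA}, let $x_1,\dots,x_I$, $I\ge2$, have independent zero-mean Gaussian priors, with continuous and injective covariance kernels $C_i$, and let $z_i\triangleq C_i^{-1/2}x_i$ be the whitened functions.
Relative to the priors, the posterior has a density proportional to
\begin{equation}\label{eq:g}
g=\exp\Big(-\tfrac12\ip{z}{(J-\delta)z}+\ip hz-\textstyle\sum_iU_i(x_i)\Big),
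\end{equation}
where $J-\delta$ is positive semidefinite with finite trace, and $h$ has finite energy.
The terms $U_i:L^2(\T)\to[0,\infty]$ are new.
They are convex, lower semicontinuous, and finite with positive prior probability, but otherwise arbitrary.
Examples are an $L^1$ penalty, local probit observations, and the constraint $|x_i(t)|\le1$.
The model of~\cite[Sec.~IV-A]{RA} is the case $U_i=0$.

The graph has one unary factor per function, which collects $J_{ii}-\delta$, $h_i$ and $U_i$, and the pairwise factors $e^{-\ip{z_i}{J_{ij}z_j}}$.
We run the FSPA in parallel, without damping, from unit messages, and denote the belief of $z_i$ after $\ell$ iterations by $b_i^\ell$, and its mean by $\hat z_i^\ell$.
Thus, $b_i^\ell$ is the root marginal of the depth-$\ell$ computation tree~\cite{WF}.
A message is \emph{admissible} if it is finite almost surely, and positive with positive probability, under the prior.

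Let $R_{ij}\triangleq-J_{ii}^{-1/2}J_{ij}J_{jj}^{-1/2}$, $i\neq j$, and $R_{ii}\triangleq0$, with the sign opposite to that in~\cite{RA}, and let $N_{ij}\triangleq\|R_{ij}\|$.
We define the \emph{global coupling} $\varrho$ and the \emph{local coupling} $\tau$ by
\begin{equation}
\varrho\triangleq\|R\|,\qquad\tau^2\triangleq\max_i\Big\|\textstyle\sum_jR_{ij}R_{ji}\Big\|.
\end{equation}
As the last sum is a diagonal block of $R^2$, we have $\tau\le\varrho\le\rho(\bN)$, and $\varrho<1$ is the condition under which the block Jacobi iteration converges.

A \emph{discretization} restricts each $z_i$ to a finite-dimensional subspace, on which $U_i$ is finite on a set of positive measure.
Up to orthogonal changes of basis, it replaces $R_{ij}$ by $\Pi_iR_{ij}\Pi_j$, where $\Pi_i$ projects onto the image of that subspace under $J_{ii}^{1/2}$.
Hence, it increases none of $\varrho$, $\tau$, $N_{ij}$ and $\|R_{ij}\|_{\rm HS}$.
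Our proofs use $\varrho$, $\tau$ and $\bN$ only as upper bounds, so their constants serve all discretizations at once.

\section{Log-Concave Functional Factor Graphs}\label{sec:lc}
\subsection{Grid-Independent Convergence}
Errors are measured against the size of the initial estimates and of the couplings,
\[
\Lambda^2\triangleq\textstyle\sum_i\|J_{ii}^{1/2}\hat z_i^0\|^2+\sum_{ij}\|R_{ij}\|_{\rm HS}^2 .
\]

\begin{theorem}[Grid-independent convergence]\label{thm:main}
Suppose that \textup{1)} $\rho(\bN)<1$, or that \textup{2)} $\varrho<1$ and $\tau^2<3/16$.
Then all messages of the FSPA are admissible, and there are laws $b_i^\infty$ and functions $\hat z_i^\infty$ such that, for all $\ell\ge0$,
\begin{equation}\label{eq:main}
\Big(\sum_i\big(\|b_i^\ell-b_i^\infty\|_{\rm TV}^2+\|J_{ii}^{1/2}(\hat z_i^\ell-\hat z_i^\infty)\|^2\big)\Big)^{1/2}\le C\,I^{5/2}\Lambda\,r^\ell .
\end{equation}
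In case \textup{1)}, $r=\rho(\bN)$, and $C$ depends only on $\rho(\bN)$.
In case \textup{2)},
\[
r=1-(3-16\tau^2)(1-\varrho)/240,
\]
and $C$ depends only on $\tau$ and $\varrho$.
Every discretization obeys~\eqref{eq:main}, with its own limits and $\Lambda$, and the same $C$ and $r$.
\end{theorem}

For $U_i=0$, case 1) returns the rate and the grid independence of~\cite[Thm.~1]{RA}.
Its extension to $U_i\neq0$ is an application of Dobrushin's method~\cite{Dob}.
Case 2) is the main result.
It permits arbitrarily large $\rho(\bN)$, and holds in particular whenever $\varrho<\sqrt3/4$.
We first prove the theorem for vectors of any dimension, and pass to functions in Section~\ref{sec:lim}.

\subsection{Curvature of the Messages}
A probability density $p$ on $\mathbb R^d$ is \emph{$\Gamma$-log-concave}, $\Gamma\succ0$, if $-\log p(z)-\frac12\ip z{\Gamma z}$ is convex, with the value $+\infty$ allowed, and \emph{$\gamma$-log-concave} if $\Gamma=\gamma\delta$.
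Its tilts $p_\xi\propto e^{\ip\xi z}p$ share this property.
We use three standard facts, the last two for $\Gamma=\gamma\delta$.

\emph{F1) Brascamp-Lieb inequality~\cite{BL}:} The covariance of $p$ is at most $\Gamma^{-1}$.
As $\KL(p_\xi\|p_{\xi'})$ is a Bregman divergence of the log-Laplace transform of $p$, it is therefore at most $\frac12\ip{\xi-\xi'}{\Gamma^{-1}(\xi-\xi')}$.

\emph{F2) Talagrand and log-Sobolev inequalities~\cite{BoL}:} For every law $\mu$, with a smooth ratio $\mu/p$ in the last step,
\[
\tfrac\gamma2\|m(\mu)-m(p)\|^2\le\tfrac\gamma2W_2^2(\mu,p)\le\KL(\mu\|p)\le\tfrac1{2\gamma}\E_\mu\|\nabla\log(\mu/p)\|^2 .
\]
Together with F1), this gives $W_2(p_\xi,p_{\xi'})\le\|\xi-\xi'\|/\gamma$.

\emph{F3) Displacement convexity~\cite[Chs.~6 and~9]{AGS}:} The optimal coupling $(y,z)$ of two densities $\mu_0,\mu_1$ with finite second moments is given by an almost everywhere invertible map.
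For $\theta\in[0,1]$, the law $\mu_\theta$ of $y+\theta(z-y)$ satisfies
\[
\KL(\mu_\theta\|p)\le(1-\theta)\KL(\mu_0\|p)+\theta\,\KL(\mu_1\|p)-\tfrac\gamma2\theta(1-\theta)W_2^2(\mu_0,\mu_1).
\]

Replace each vector $z_i$ by $J_{ii}^{1/2}z_i$.
The initial beliefs $\pi_i\triangleq b_i^0$ are then $1$-log-concave, and the pairwise factors are $e^{\ip{z_i}{R_{ij}z_j}}$.
In terms of log-messages, starting from $\phi^0_{j\to i}=0$, the FSPA reads
\begin{equation}\label{eq:bp}
b_i^\ell\propto\pi_ie^{\sum_j\phi^\ell_{j\to i}},\qquad c^\ell_{i\setminus j}\propto b_i^\ell e^{-\phi^\ell_{j\to i}},\qquad
\phi^{\ell+1}_{j\to i}(z)=\log\int e^{\ip z{R_{ij}z'}}c^\ell_{j\setminus i}(z')\,\dd z' .
\end{equation}
For $\ell\ge1$, define the Markov kernel $P^\ell_{ij}(z'|z)\propto e^{\ip z{R_{ij}z'}}c^{\ell-1}_{j\setminus i}(z')$, so that
\begin{equation}\label{eq:grad}
\nabla\phi^\ell_{j\to i}(z)=R_{ij}\,m\big(P^\ell_{ij}(\cdot|z)\big).
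\end{equation}
The edge belief $\beta^\ell_{ij}(z,z')\propto c^\ell_{i\setminus j}(z)e^{\ip z{R_{ij}z'}}c^{\ell-1}_{j\setminus i}(z')$ factors in two ways,
\begin{equation}\label{eq:beta}
\beta^\ell_{ij}(z,z')=b_i^\ell(z)P^\ell_{ij}(z'|z)=a^\ell_{ij}(z')P^{\ell+1}_{ji}(z|z'),\qquad a^\ell_{ij}\propto c^{\ell-1}_{j\setminus i}e^{\phi^{\ell+1}_{i\to j}}.
\end{equation}
Its second marginal $a^\ell_{ij}$ would equal $b_j^{\ell-1}$ at a fixed point.
For $\tau<\frac12$, set
\[
\gamma\triangleq\tfrac12\big(1+\sqrt{1-4\tau^2}\big),\qquad q\triangleq\tau^2/\gamma^2,\qquad\Gamma_{ij}\triangleq\gamma\delta+R_{ij}R_{ji}/\gamma .
\]
Then $\tau^2/\gamma=1-\gamma$, and $\tau^2<3/16$ is equivalent to $\gamma>3/4$, and to $q<1/3$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $\tau<\frac12$.
Then $0\preceq\nabla^2\phi^\ell_{j\to i}\preceq R_{ij}R_{ji}/\gamma$, the laws $b^\ell_i$ and $a^\ell_{ij}$ are $\gamma$-log-concave, and $c^\ell_{i\setminus j}$ is $\Gamma_{ij}$-log-concave.
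Moreover, every vector-valued $f\in L^2(b_i^\ell)$ with zero mean satisfies
\begin{equation}\label{eq:star}
\textstyle\sum_{j\neq i}\E_{\beta^\ell_{ij}}\big\|\E[f(z)|z']\big\|^2\le q\,\E_{b_i^\ell}\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the Hessian bound holds up to iteration $\ell$, as it does for $\ell=0$.
Messages into $i$, one per neighbor and from any of these iterations, have a total Hessian of at most $(\tau^2/\gamma)\delta=(1-\gamma)\delta$.
Omitting the message from $j$ saves $R_{ij}R_{ji}/\gamma$.
This gives the claims on log-concavity.
Since $\nabla^2\phi^{\ell+1}_{j\to i}$ is $R_{ij}\Sigma R_{ji}$, with $\Sigma$ the covariance of a tilt of $c^\ell_{j\setminus i}$, F1) closes the induction.

For~\eqref{eq:star}, couple a law $\mu$ optimally with $b_i^\ell$.
Joint convexity of $\KL$, F1) and F2) bound the divergences between the outputs of the kernels by
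\[
\textstyle\sum_j\KL(\mu P^\ell_{ij}\|b_i^\ell P^\ell_{ij})\le\frac{\tau^2}{2\gamma}W_2^2(\mu,b_i^\ell)\le q\,\KL(\mu\|b_i^\ell).
\]
For a bounded scalar $f$ with zero mean, take $\mu=(1+\epsilon f)b_i^\ell$, so that $\mu P^\ell_{ij}=(1+\epsilon\,\E[f|z'])a^\ell_{ij}$.
The terms of order $\epsilon^2$ give~\eqref{eq:star}, which extends by density, and by summing over coordinates.
\end{proof}

Log-messages thus grow at most quadratically, which makes all entropies and expectations below finite.

\subsection{Dissipation of the Bethe Free Energy}
Assume case 2) here and in Section~\ref{sec:cvx}.
Consider families $\omega=(\omega_{ij})$ of joint laws whose first marginals $\mu_i$ depend only on $i$, and whose second marginals $\mu_j'$ depend only on $j$.
The Bethe free energy~\cite{YFW} of the bipartite double cover of the graph is
\[
F(\omega)\triangleq\sum_i\big(\KL(\mu_i\|\pi_i)+\KL(\mu_i'\|\pi_i)\big)+\sum_{ij}\big(\KL(\omega_{ij}\|\mu_i\otimes\mu_j')-\E_{\omega_{ij}}\ip z{R_{ij}z'}\big).
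\]
Up to constants, $\log\big(\beta^\ell_{ij}/(b_i^\ell\otimes b_j^{\ell-1})\big)$ is $\ip z{R_{ij}z'}-\phi^\ell_{j\to i}(z)-\phi^{\ell-1}_{i\to j}(z')$, and $\log(b_i^\ell/\pi_i)$ is $\sum_j\phi^\ell_{j\to i}$.
Substituting both yields the usual reparameterization~\cite{WJW}: for $\ell\ge1$, and a constant $L_\ell$ that does not depend on $\omega$,
\begin{equation}\label{eq:rep}
F(\omega)=L_\ell+\sum_{ij}\KL(\omega_{ij}\|\beta^\ell_{ij})-(I-2)\sum_i\big(\KL(\mu_i\|b_i^\ell)+\KL(\mu_i'\|b_i^{\ell-1})\big).
\end{equation}
We track the two-step change of the beliefs, and the inconsistency of the edge beliefs,
\[
D_\ell\triangleq\textstyle\sum_i\KL(b_i^{\ell-2}\|b_i^\ell),\qquad A_\ell\triangleq\sum_{ij}\KL(b_j^{\ell-1}\|a^\ell_{ij}).
\]

For $\ell\ge2$, we repair this inconsistency as follows.
Draw $z\sim b_i^\ell$, $\bar z\sim b_i^{\ell-2}$ and $\tilde z\sim a^{\ell-1}_{ji}$, such that both $(z,\bar z)$ and $(\bar z,\tilde z)$ are optimal couplings.
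Given these, draw $z'\sim P^\ell_{ij}(\cdot|\tilde z)$, and let $\omega^\ell_{ij}$ be the law of $(z,z')$.
By~\eqref{eq:beta}, $(z',\tilde z)\sim\beta^{\ell-1}_{ji}$, so $\omega^\ell_{ij}$ has the marginals $b_i^\ell$ and $b_j^{\ell-1}$.
Hence, by~\eqref{eq:rep},
\begin{equation}\label{eq:M}
F(\omega^\ell)=L_\ell+M_\ell,\qquad M_\ell\triangleq\textstyle\sum_{ij}\KL(\omega^\ell_{ij}\|\beta^\ell_{ij}).
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
For $\ell\ge2$, with $\alpha\triangleq q/(1-q)<\frac12$,
\[
L_{\ell-1}-L_\ell=D_\ell-A_{\ell-1},\qquad A_\ell\le M_\ell\le\alpha D_\ell+\tfrac12A_{\ell-1}.
\]
\end{lemma}

\begin{proof}
Take $\omega_{ij}=b_i^{\ell-2}\otimes b_j^{\ell-1}$, and let $\Xi\triangleq\sum_{ij}\E_{z\sim b_i^{\ell-2}}\KL\big(b_j^{\ell-1}\|P^\ell_{ij}(\cdot|z)\big)$.
By~\eqref{eq:rep} and the chain rule,
\[
F(\omega)=L_\ell+(I-1)D_\ell+\Xi-(I-2)D_\ell .
\]
Swapping the two sides of the double cover preserves $F$.
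Applying~\eqref{eq:rep} at iteration $\ell-1$ to the swapped family, with $\beta^{\ell-1}_{ji}(z',z)=a^{\ell-1}_{ji}(z)P^\ell_{ij}(z'|z)$, gives $F(\omega)=L_{\ell-1}+A_{\ell-1}+\Xi$.
This proves the identity.

The bound $A_\ell\le M_\ell$ is data processing.
Next, put $u\triangleq z-\bar z$ and $v\triangleq\bar z-\tilde z$.
By convexity of $\KL$ and F1),
\[
\KL(\omega^\ell_{ij}\|\beta^\ell_{ij})\le\E\,\KL\big(P^\ell_{ij}(\cdot|\tilde z)\|P^\ell_{ij}(\cdot|z)\big)\le\tfrac12\E\ip{u+v}{R_{ij}\Gamma_{ji}^{-1}R_{ji}(u+v)}.
\]
Here, $R_{ij}\Gamma_{ji}^{-1}R_{ji}=\gamma S(\delta+S)^{-1}$, where $S\triangleq R_{ij}R_{ji}/\gamma^2$ has its eigenvalues $s$ in $[0,q]$.
As $(1-q)+2s\le1+s$, the Cauchy-Schwarz inequality gives, for real $u_0$ and $v_0$,
\[
\frac s{1+s}(u_0+v_0)^2\le\frac{s\,u_0^2}{1-q}+\frac{v_0^2}2 .
\]
Applying this in an eigenbasis of $S$ yields
\[
\KL(\omega^\ell_{ij}\|\beta^\ell_{ij})\le\frac{\E\|R_{ji}u\|^2}{2\gamma(1-q)}+\frac\gamma4\E\|v\|^2 .
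\]
The law of $u$ does not depend on $j$, so $\sum_j\E\|R_{ji}u\|^2\le\tau^2\E\|u\|^2$.
Finally, F2) gives $\E\|u\|^2\le\frac2\gamma\KL(b_i^{\ell-2}\|b_i^\ell)$ and $\E\|v\|^2\le\frac2\gamma\KL(b_i^{\ell-2}\|a^{\ell-1}_{ji})$, and summing completes the proof.
\end{proof}

\subsection{Convexity Along the Iterates}\label{sec:cvx}
The Bethe free energy need not be convex, but the next lemma provides a substitute between any two iterates.
Its proof is the only place where the global coupling enters.
Let
\[
\theta\triangleq\frac{1-\varrho}8,\qquad X_\ell\triangleq D_{\ell+1}+A_\ell,\qquad W_{n,\ell}^2\triangleq\sum_i\big(W_2^2(b_i^n,b_i^\ell)+W_2^2(b_i^{n-1},b_i^{\ell-1})\big).
\]

\begin{lemma}[Convexity]\label{lem:cvx}
For $n>\ell\ge1$, we have $F(\omega^n)\ge L_\ell+\frac\theta2W_{n,\ell}^2-X_\ell/\theta$.
\end{lemma}

\begin{proof}
Let $(z,z')\sim\omega^n_{ij}$.
Move $z$ to $y\sim b_i^\ell$, and $z'$ to $y'\sim b_j^{\ell-1}$, by the optimal maps, and write $u_i\triangleq z-y$ and $u_j'\triangleq z'-y'$.
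The maps depend only on $i$ and on $j$, respectively, and are invertible.
Thus, $u_i$ is a function of either $z$ or $y$, and likewise for $u_j'$.
The law $\tilde\omega_{ij}$ of $(y,y')$ has the same mutual information as $\omega^n_{ij}$, and, by~\eqref{eq:rep},
\[
F(\tilde\omega)=L_\ell+\mathcal K,\qquad\mathcal K\triangleq\textstyle\sum_{ij}\KL(\tilde\omega_{ij}\|\beta^\ell_{ij}).
\]

\emph{1) Node terms:} Let $\Phi\triangleq\sum_i\phi^{\ell+1}_{i\to j}$, and let $\mu_\theta$ be the law of $y'+\theta u_j'$.
Up to a constant, $\KL(\mu\|b_j^{\ell+1})$ equals $\KL(\mu\|\pi_j)-\E_\mu\Phi$.
Applying F3) to $\pi_j$, and the convexity of $\Phi$, gives
\begin{align*}
0\le\KL(\mu_\theta\|b_j^{\ell+1})\le{}&\KL(b_j^{\ell-1}\|b_j^{\ell+1})\\
&+\theta\Big(\KL(b_j^{n-1}\|\pi_j)-\KL(b_j^{\ell-1}\|\pi_j)-\tfrac{1-\theta}2\E\|u_j'\|^2-\E\ip{\nabla\Phi(y')}{u_j'}\Big).
\end{align*}
The same argument applies to $y+\theta u_i$, with $\sum_j\phi^\ell_{j\to i}$ in place of $\Phi$, and the first term on the right is then $\KL(b_i^\ell\|b_i^\ell)=0$.
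Divide these inequalities by $\theta$ and sum them.
Using~\eqref{eq:grad}, and expanding $\ip{y+u_i}{R_{ij}(y'+u_j')}$, we obtain
\begin{equation}\label{eq:mid}
F(\omega^n)\ge L_\ell+\mathcal K+\tfrac{1-\theta}2W_{n,\ell}^2-D_{\ell+1}/\theta-T_1-T_2,
\end{equation}
where
\begin{gather*}
T_1\triangleq\textstyle\sum_{ij}\E\ip{u_i}{R_{ij}u_j'},\qquad T_2\triangleq\sum_{ij}\big(\E\ip{R_{ji}u_i}{\varepsilon_{ij}}+\E\ip{R_{ij}u_j'}{\varepsilon_{ij}'}\big),\\
\varepsilon_{ij}\triangleq\E[y'|y]-m\big(P^\ell_{ij}(\cdot|y)\big),\qquad\varepsilon_{ij}'\triangleq\E[y|y']-m\big(P^{\ell+1}_{ji}(\cdot|y')\big).
\end{gather*}
Split $W_{n,\ell}^2=\bar W^2+\tilde W^2$, where $\bar W^2\triangleq\sum_i(\|\E u_i\|^2+\|\E u_i'\|^2)$, so that $\tilde W^2$ is the total variance of the centered displacements $\tilde u_i$ and $\tilde u_i'$.

\emph{2) The term $T_1$:} The means contribute at most $\frac\varrho2\bar W^2$.
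In the construction of $\omega^n_{ij}$, $z$ and $z'$ are independent given $\tilde z$, and $(z',\tilde z)\sim\beta^{n-1}_{ji}$.
The centered part is therefore $\sum_{ij}\E\ip{R_{ji}\tilde u_i}{\E[\tilde u_j'|\tilde z]}$.
By the Cauchy-Schwarz inequality and~\eqref{eq:star} at node $j$, it is at most
\[
\tau\big(\textstyle\sum_i\E\|\tilde u_i\|^2\big)^{1/2}\sqrt q\,\big(\sum_j\E\|\tilde u_j'\|^2\big)^{1/2}.
\]
As $\tau\sqrt q=1-\gamma$, we get $T_1\le\frac\varrho2\bar W^2+\frac{1-\gamma}2\tilde W^2$.

\emph{3) The term $T_2$:} Both kernels in~\eqref{eq:beta} are $\gamma$-log-concave.
By the chain rule and F2), each of $\sum_{ij}\E\|\varepsilon_{ij}\|^2$ and $\sum_{ij}\E\|\varepsilon'_{ij}\|^2$ is thus at most $2\mathcal K/\gamma$.
Moreover,
\[
\E\varepsilon_{ij}=m(b_j^{\ell-1})-m(a^\ell_{ij}),\qquad\E\varepsilon'_{ij}=m(b_i^\ell)-m(b_j^{\ell-1}P^{\ell+1}_{ji}),
\]
with $b_i^\ell=a^\ell_{ij}P^{\ell+1}_{ji}$.
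By F2) and data processing, each of $\sum_{ij}\|\E\varepsilon_{ij}\|^2$ and $\sum_{ij}\|\E\varepsilon'_{ij}\|^2$ is at most $2A_\ell/\gamma$.
Separating the means of the displacements from their centered parts gives
\[
T_2\le2\sqrt{1-\gamma}\,\big(\tilde W\sqrt{\mathcal K}+\bar W\sqrt{A_\ell}\big)\le\mathcal K+(1-\gamma)\tilde W^2+\tfrac\theta2\bar W^2+A_\ell/\theta .
\]

In~\eqref{eq:mid}, $\mathcal K$ now cancels.
The coefficient of $\frac12\bar W^2$ is $1-\varrho-2\theta\ge\theta$, and that of $\frac12\tilde W^2$ is $1-\theta-3(1-\gamma)\ge\frac14-\theta\ge\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for Vectors}
In both cases, $\|R_{ij}\|\le1$ and F1) imply $\|m(\pi_i)\|\le\Lambda$ and $\|R_{ji}z\|_{L^2(\pi_i)}\le\Lambda$.

\emph{Case 2):} For $n>\ell\ge1$, let $\mathcal D\triangleq\sum_{k=\ell+1}^nD_k$ and $\mathcal A\triangleq\sum_{k=\ell+1}^{n-1}A_k+M_n$.
Summing the inequality of Lemma~\ref{lem:diss} gives $\mathcal A\le\alpha\mathcal D+\frac12(A_\ell+\mathcal A)$, i.e., $\mathcal A\le2\alpha\mathcal D+A_\ell$.
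With $\chi\triangleq1-2\alpha>0$, the identity of that lemma and~\eqref{eq:M} then yield
\[
L_\ell-F(\omega^n)=\mathcal D-A_\ell-\mathcal A\ge\chi\mathcal D-2A_\ell .
\]
By Lemma~\ref{lem:cvx}, and since $\theta\le\frac18$,
\begin{equation}\label{eq:key}
\chi\mathcal D+\tfrac\theta2W_{n,\ell}^2\le2X_\ell/\theta .
\end{equation}
Letting $n\to\infty$, we find
\[
\textstyle\sum_{k\ge\ell}X_k\le2\sum_{k>\ell}D_k+2A_\ell\le5X_\ell/(\chi\theta).
\]
These tails therefore shrink by the factor $1-\chi\theta/5$ per iteration.
With $\zeta\triangleq\sqrt{1-4\tau^2}\le1$, we have $\chi=(3-16\tau^2)/(\zeta(2\zeta+1))\ge(3-16\tau^2)/3$, so this factor is at most $r^2$, and
\[
X_\ell\le5r^{2\ell-2}X_1/(\chi\theta).
\]
By~\eqref{eq:key}, the beliefs, and hence their means, are Cauchy at rate $r$ in $W_2$.
By Pinsker's inequality, $\sum_i\|b_i^{\ell-1}-b_i^{\ell+1}\|_{\rm TV}^2\le X_\ell/2$.
The even and the odd beliefs thus converge at rate $r$ in total variation, and both limits must equal the $W_2$ limit.

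It remains to bound $X_1$.
Let $G_\ell\triangleq\max_{i,j}\|\nabla\phi^\ell_{j\to i}\|_{L^2(\pi_i)}$.
By F2), $\|m(c^\ell_{j\setminus i})-m(\pi_j)\|\le IG_\ell/\gamma$, and tilting by $R_{ji}z$ moves this mean by at most $\|R_{ji}z\|/\gamma$.
As $\|R_{ij}\|\le\tau\le\gamma$, equation~\eqref{eq:grad} gives $G_{\ell+1}\le2\Lambda+IG_\ell$, so $G_2\le3I\Lambda$.
Applying F2) to $b_i^2$ and to $a^1_{ij}\propto\pi_je^{\phi^2_{i\to j}}$ yields $X_1\le2I^3G_2^2\le18I^5\Lambda^2$, which proves~\eqref{eq:main}.

\emph{Case 1):} Let $\mu$ be the law on the depth-$n$ computation tree of node $i$, and let $\bN_T$ carry the gains of its edges.
Walks from a node of the tree project injectively to walks on the graph.
Hence $\rho(\bN_T)\le\rho(\bN)<1$, and $\mu$ is proper and strongly log-concave, as is any law $\mu'$ obtained by deleting edges.

Couple $z\sim\mu$ and $z'\sim\mu'$ optimally.
Given the other nodes, a node $v$ has as conditional laws two tilts of its law $\pi_v$.
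Their parameters $\xi_v$ and $\xi_v'$ are the sums of $R_{vw}z_w$ and of $R_{vw}z'_w$ over the respective neighbors $w$.
Resampling node $v$ from the optimal coupling of these tilts produces another coupling of $\mu$ and $\mu'$, which cannot be cheaper.
Therefore, by F1) and F2),
\[
\|z_v-z_v'\|_{L^2}\le e_v\triangleq\|\xi_v-\xi_v'\|_{L^2}.
\]

First, delete all edges.
Then $s_v\triangleq\sum_{w}\|R_{vw}z_w\|_{L^2}\ge e_v$ satisfies $s\le\bN_Ts+I\Lambda\mathbf 1$.
It is thus bounded by the corresponding entry of $\mathbf s\triangleq I\Lambda(\mathbf I-\bN)^{-1}\mathbf 1$.

Next, delete only the edges below depth $\ell<n$, so that the root marginal of $\mu'$ is $b_i^\ell$.
Now $e_v\le(\bN_Te)_v$ at depths less than $\ell$, and $e_v\le(\bN_Te)_v+s_v$ elsewhere, which gives $e_{\rm root}\le\sum_{k\ge\ell}(\bN^k\mathbf s)_i$.
This bounds $W_2(b_i^n,b_i^\ell)$, and also $2\|b_i^n-b_i^\ell\|_{\rm TV}$, by F1) and Pinsker's inequality for the two tilts at the root.
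Finally, $\|\sum_{k\ge\ell}\bN^k\mathbf s\|\le I^{3/2}\Lambda\,\rho(\bN)^\ell/(1-\rho(\bN))^2$.\hfill$\square$

\subsection{From Vectors to Functions}\label{sec:lim}
Return to whitened coordinates, and let $P_K$ project onto the first $K$ eigenfunctions of each prior.
The convex, $\kappa$-Lipschitz functions $U_i^{\kappa}(x)\triangleq\inf_{x'}\big(U_i(x')+\kappa\|x-x'\|\big)$ are nonnegative, and increase to $U_i$ as $\kappa\to\infty$.
Choose $\kappa_K\to\infty$ with $\kappa_K^2\,\E\|x_i-P_Kx_i\|^2\to0$ under every prior.
The $K$-mode model with the terms $U_i^{\kappa_K}(P_Kx_i)$ is covered by the proof for vectors, and $e^{-U_i^{\kappa_K}(P_Kx_i)}\to e^{-U_i(x_i)}$ in prior probability.

Fix a computation tree, or one of its branches.
Its density $g_T$ has the form~\eqref{eq:g}, with a trace-class $Q$ in place of $J-\delta$.
Its normalized coupling operator has gain at most $\rho(\bN)$ in case 1).
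In case 2), it is $B+B^*$, where the parent-to-children map $B$ satisfies $B^*B\preceq\tau^2\delta$, so its gain is at most $2\tau<1$.
As $J_{ii}\succeq\delta$, either case gives $\delta+Q\succeq\epsilon_0\delta$ for some $\epsilon_0\in(0,1)$.
For $p>1$ with $p(1-\epsilon_0)<1$, and $Q_K\triangleq P_KQP_K$, the $K$-mode densities satisfy
\[
\E\,(g_T^K)^p\le\det(\delta+pQ_K)^{-1/2}\exp\Big(\frac{p^2\|h\|^2}{2(1-p(1-\epsilon_0))}\Big),
\]
which is bounded in $K$, because $Q$ is trace class.
Since $g_T^K\to g_T$ in probability, convergence holds in $L^{p'}$ for $1<p'<p$.
Moreover, $\E g_T>0$, by the assumption on the $U_i$.

Each message is the integral of such a branch density against $e^{-\ip{J_{ji}z_i}{z_j}}$, where $J_{ji}z_i$ has finite energy almost surely.
It is therefore positive, and finite by H\"older's inequality, i.e., admissible.
For fixed $\ell$, the $K$-mode beliefs, completed by the prior on the other modes, converge to $b_i^\ell$ in $L^{p'}$, and thus in total variation.
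Their means converge in norm, by H\"older's inequality, as $\ip vz$ is standard Gaussian under the prior for every unit $v$.
In particular, the $K$-mode constants satisfy $\limsup_K\Lambda_K\le\Lambda$.
The bounds between iterations $\ell$ and $n$ therefore pass to the limit $K\to\infty$, and completeness yields~\eqref{eq:main}.\hfill$\square$

\section{Gaussian Functional Factor Graphs}\label{sec:g}
For $U_i=0$, the bound on $\tau$ can be relaxed almost to its limit, and the condition $\varrho<1$ turns out to be exact.
Let $z^\star\triangleq J^{-1}h$ be the posterior mean.

\begin{theorem}[Exact convergence condition]\label{thm:g}
Let all $U_i=0$.
\begin{enumerate}
\item If $\tau^2<15/64$ and $\varrho<1$, all messages of functional GaBP converge, and, for some $c>0$ that depends only on $\tau$,
\[
\sum_i\|J_{ii}^{1/2}(\hat z_i^\ell-z_i^\star)\|^2\le\frac{(1+c(1-\varrho))^{-\lfloor\ell/2\rfloor}}{1-\varrho}\sum_i\|J_{ii}^{1/2}z_i^\star\|^2 .
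\]
The same bound holds for every discretization.
\item If $\tau^2<15/64$ and $\varrho\ge1$, the means fail to converge for all $h$ outside a proper subspace.
\item For every $\tau\in(\frac12,1)$, there is a model with $\varrho=\tau$ in which a message becomes infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize each $J_{ii}$ to $\delta$, so that $J=\delta-R$.
The precisions and means of the cavity laws $c^\ell_{i\setminus j}$ start from $\delta$ and $h_i$, and obey
\[
J^\ell_{i\setminus j}=\delta-\sum_{k\ne j}R_{ik}(J^{\ell-1}_{k\setminus i})^{-1}R_{ki},\qquad J^\ell_{i\setminus j}m^\ell_{ij}=h_i+\sum_{k\ne j}R_{ik}m^{\ell-1}_{ki}.
\]
For $\tau<\frac12$, the induction of Lemma~\ref{lem:curv} applies to these operators, and gives $J^\ell_{i\setminus j}\succeq\Gamma_{ij}$.
As $\|\sum_kR_{ik}Y_kR_{ki}\|\le\tau^2\max_k\|Y_k\|$, successive differences of the precisions contract by the factor $q<1$, so the precisions converge in gain.

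We next write GaBP as a corrected Jacobi iteration, in a time-domain counterpart of the Ihara-Bass reduction of~\cite{WatFuk}.
Let $y^\ell_{ij}\triangleq m^{\ell-1}_{ji}+(J^{\ell-1}_{j\setminus i})^{-1}R_{ji}\hat z_i^\ell$ for $\ell\ge1$, and set $y^0\triangleq0$ and $\hat z^{-1}\triangleq0$.
The equation for the belief mean can be written in the two forms
\begin{equation}\label{eq:two}
\hat z_i^\ell=h_i+\textstyle\sum_jR_{ij}y^\ell_{ij},\qquad\hat z_i^\ell=m^\ell_{ij}+(J^\ell_{i\setminus j})^{-1}R_{ij}y^\ell_{ij}.
\end{equation}
Put $e^\ell\triangleq\hat z^\ell-z^\star$, $d^\ell\triangleq\hat z^\ell-\hat z^{\ell-2}$, $f^\ell_{ij}\triangleq y^\ell_{ij}-\hat z_j^{\ell-1}$ and $(Vd)_{ij}\triangleq R_{ji}d_i$, so $\|V\|\le\tau$.
Subtract the second form for $\hat z_j^{\ell-1}$ from the definition of $y^\ell_{ij}$.
Together with the first form, this gives
\begin{equation}\label{eq:jac}
e^\ell=Re^{\ell-1}+V^*f^\ell,\qquad J^{\ell-1}_{j\setminus i}f^\ell_{ij}+R_{ji}f^{\ell-1}_{ji}=(Vd^\ell)_{ij}.
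\end{equation}
Pair the second equation with $f^\ell_{ij}$, and use $J^{\ell-1}_{j\setminus i}\succeq\Gamma_{ji}$, as well as
\[
\ip{R_{ij}f^\ell_{ij}}{f^{\ell-1}_{ji}}\ge-\tfrac1\gamma\|R_{ij}f^\ell_{ij}\|^2-\tfrac\gamma4\|f^{\ell-1}_{ji}\|^2,
\]
to obtain
\begin{equation}\label{eq:f}
\ip{Vd^\ell}{f^\ell}\ge\gamma\|f^\ell\|^2-\tfrac\gamma4\|f^{\ell-1}\|^2 .
\end{equation}

Let $E_\ell\triangleq\frac12\|e^\ell\|^2+\frac12\|e^{\ell-1}\|^2-\ip{e^\ell}{Re^{\ell-1}}$ be the classical energy of parallel dynamics~\cite{MW}, and let $\mathcal E_\ell\triangleq E_\ell+\frac\gamma4\|f^\ell\|^2$.
By~\eqref{eq:jac}, $E_\ell-E_{\ell-1}=\ip{Vd^\ell}{f^\ell}-\frac12\|d^\ell\|^2$.
Write this inner product as twice itself minus itself, and apply $\|V\|\le\tau$ and~\eqref{eq:f}, respectively.
Then, for $\ell\ge1$,
\begin{equation}\label{eq:lyap}
\mathcal E_{\ell-1}-\mathcal E_\ell\ge\tfrac12\|d^\ell\|^2-2\tau\|d^\ell\|\|f^\ell\|+\tfrac{3\gamma}4\|f^\ell\|^2\ge c\big(\|d^\ell\|^2+\|f^\ell\|^2\big),
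\end{equation}
with $c>0$ if $\tau^2<3\gamma/8$, i.e., $\gamma>5/8$, i.e., $\tau^2<15/64$.
Since $e^{-1}=-z^\star$, $e^0=-Rz^\star$ and $f^0=0$, we also have $\mathcal E_0=\frac12(\|z^\star\|^2-\|Rz^\star\|^2)$.

For 1), $E_\ell$ is a quadratic form in $(e^\ell,e^{\ell-1})$ with Hessian at least $(1-\varrho)\delta$.
By~\eqref{eq:jac}, its gradient is $(V^*f^\ell,V^*f^{\ell+1}-d^{\ell+1})$, and $E_\ell$ is at most the squared norm of this gradient divided by $2(1-\varrho)$.
Hence,
\[
\mathcal E_{\ell+1}\le\mathcal E_\ell\le\frac{\|f^\ell\|^2+\|f^{\ell+1}\|^2+\|d^{\ell+1}\|^2}{1-\varrho}\le\frac{\mathcal E_{\ell-1}-\mathcal E_{\ell+1}}{c(1-\varrho)} .
\]
The stated bound follows from $\mathcal E_\ell\ge\frac{1-\varrho}2\|e^\ell\|^2$.
As $f^\ell\to0$, the cavity means converge too, by~\eqref{eq:two}.

For 2), $R$ is compact, so some $z^\star\neq0$ has $\|Rz^\star\|\ge\|z^\star\|$, and thus $\mathcal E_0\le0$ for $h=Jz^\star$.
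Suppose that the means converge.
Then $d^\ell\to0$, and $f^\ell\to0$, as~\eqref{eq:f} implies $\|f^\ell\|^2\le\frac12\|f^{\ell-1}\|^2+q\|d^\ell\|^2$.
By~\eqref{eq:jac} and the invertibility of $J$, $e^\ell\to0$, so $\mathcal E_\ell\to0$.
Being nonincreasing, $\mathcal E_\ell$ must vanish identically, and~\eqref{eq:lyap} gives $d^\ell=0$ for all $\ell\ge1$.
All odd iterates then equal $\hat z^{-1}=0\neq z^\star$, a contradiction.
The potentials $h$ with convergent means form a subspace, which is therefore proper.

For 3), take the signed hypercube matrices of~\cite{Huang}, $H_0\triangleq0$ and $H_k\triangleq\big[\begin{smallmatrix}H_{k-1}&\mathbf I\\\mathbf I&-H_{k-1}\end{smallmatrix}\big]$.
They have a zero diagonal and $k$ entries $\pm1$ per row, and satisfy $H_k^2=k\mathbf I$.
Couple one mode per function by $R=\tau H_k/\sqrt k$, realized by $J=(\mathbf I-R)/(1-\tau)\succeq\mathbf I$ on these modes, so that $\varrho=\tau$.
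On the edges, all cavity precisions follow $p\mapsto1-(1-1/k)\tau^2/p$, starting from $p=1$.
For large $k$, this map has no real fixed point, so $p$ decreases until $p\le0$, and the next integral in~\eqref{eq:bp} diverges.
\end{proof}

\emph{Remark:} By 3), the bound $\tau<\sqrt{15}/8\approx0.484$ is within $3.2\%$ of the best possible one.
For $\tau<\sqrt3/4$, the same models satisfy both theorems, while $\rho(\bN)=\tau\sqrt k$ is unbounded.

\section{Example: Multi-User Detection With Dense Spreading}\label{sec:ex}
Take the uplink of~\cite[Sec.~V]{RA}, but let each of the $I$ users occupy all $n$ resources, with a signature $\boldsymbol\beta_i$ of independent, equiprobable entries $\pm1/\sqrt n$.
With a common prior, common sampling instants and noise variance $\eta^2$, the precision is $J=\mathbf I\otimes\delta+(\mathbf H^\top\mathbf H/\eta^2)\otimes G$.
Here, $\mathbf H\triangleq[\boldsymbol\beta_1,\dots,\boldsymbol\beta_I]$, and $G\neq0$ is a positive semidefinite kernel of finite rank.
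Thus, $R_{ij}=-\boldsymbol\beta_i^\top\boldsymbol\beta_j\,G(\eta^2\delta+G)^{-1}$, whose kernel factor has gain $s\triangleq\|G\|/(\eta^2+\|G\|)<1$.

Let $n\to\infty$ at a load $I/n\to\lambda\in(0,1)$.
In probability,
\[
\varrho\to s(\lambda+2\sqrt\lambda),\qquad\tau^2\to s^2\lambda,\qquad\rho(\bN)\to\infty .
\]
The first limit is the Bai-Yin law~\cite{BY}.
The others follow from Bernstein's inequality and a union bound over the rows, since, given $\boldsymbol\beta_i$, the variables $\sqrt n\,\boldsymbol\beta_i^\top\boldsymbol\beta_j$, $j\ne i$, are independent and sub-Gaussian with unit variance, and the row sums of $\bN$ grow as $\sqrt n$.

Walk-summability therefore fails at every load and noise level.
However, if $s(\lambda+2\sqrt\lambda)<1$, then
\[
s\sqrt\lambda<\min\big\{\sqrt\lambda,\,1/(2+\sqrt\lambda)\big\}\le\sqrt2-1<\sqrt3/4,
\]
so case 2) of Theorem~\ref{thm:main} applies with probability tending to one.
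This includes all loads $\lambda<(\sqrt2-1)^2$ at all noise levels, the range known for linear parallel interference cancellation~\cite{GS}.
It is now guaranteed for the FSPA, on every grid and with arbitrary convex terms $U_i$, such as peak-amplitude constraints.
Conversely, if $s(\lambda+2\sqrt\lambda)>1$ and $s^2\lambda<15/64$, Theorem~\ref{thm:g} shows that, with probability tending to one, functional GaBP does not converge for generic $h$.

\section{Conclusion}
The FSPA needs neither walk-summability nor Gaussian unary factors to converge at a grid-independent rate.
Under a local bound on the couplings, $\|R\|<1$ is sufficient for all log-concave unary factors, and necessary for Gaussian ones.
The best local bound on $\tau^2$ remains undetermined, between $3/16$, or $15/64$ in the Gaussian case, and $1/4$.
We make no claim on the accuracy of the limiting beliefs in the non-Gaussian case, and discrete symbols, which are not log-concave, are not covered.

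\end{document}
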